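# How Many Safe Labels Does Safe Active Learning Need to Start?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe active learning with a Gaussian process (GP) classifier cannot begin until its initial positive labels certify some input as safe. Schreiter et al. (2015) bound the number of labels required under the Laplace approximation, on the premise that repeating a single input is the best design. We ask what the best design really is. Let $T$ be the confidence parameter times the prior standard deviation. In fixed dimension $d$ we find the minimal number of labels up to a factor $1+o(1)$. It is exponential in $T$, and a small cross-polytope improves on repetition by the optimal factor $e^{d/8}$. In growing dimension there is a sharp transition at $d=2\log T/\log(4/3)$. Below it, $\exp(T^{\Omega(1)})$ labels are necessary. Above it, $T^{\alpha+o(1)}$ labels are necessary and sufficient, for an explicit exponent $\alpha$ between $2$ and $3.32$. In particular, the published lower bound fails for general designs.

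## 1 Introduction

A safe active learner only measures inputs that its current model considers harmless. In the scheme of Schreiter et al. (2015), this model is a probit GP classifier fitted by the Laplace approximation. An input is admitted if its latent mean is at least $\nu$ latent standard deviations above zero. The centered prior admits no input, so the user must supply positively labeled points in advance. We call this initial set a *seed*. It is collected without the protection of the algorithm, so its size matters.

Theorem 2 of that paper states that, for prior variance $\sigma^2$, a seed can make the constraint feasible only if its size satisfies

$$m\ \ge\ \frac{1}{2\varphi\big(\tfrac12(\sqrt{1+4\nu\sigma}-1)\big)}\,\min\left(\frac{\nu}{\sqrt3\,\sigma},\sqrt{\frac{\nu}{\sqrt3\,\sigma^3}}\right), \tag{1}$$

where $\varphi$ is the standard normal density. The proof treats seeds that repeat one input, and asserts that these are the most favorable ones.

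In this paper we optimize over all seeds, and find that repetition is not optimal. The probit likelihood saturates: a label has little effect on the mode once the latent mean at its own location is large. Labels placed around a point saturate later, and all of them raise the mean at the center. We determine the size of this effect. It saves a constant factor in fixed dimension, and it reduces an exponential cost to a polynomial one once the dimension is logarithmic in $\sigma\nu$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 gives explicit counterexamples to (1). Section 6 concludes. The longer proofs are in the appendix.

## 2 Related Work

Later work on safe active learning, such as Zimmer et al. (2018) and Tebbe et al. (2024), models a real-valued safety signal by GP regression. So does the safe optimization method of Sui et al. (2015). The Gaussian likelihood does not saturate, and our question does not arise there. For the classifier, (1) is the only bound on the seed size that we know of.

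Kuss and Rasmussen (2005) and Nickisch and Rasmussen (2008) observed that the Laplace approximation underestimates the latent mean, especially for large prior variance. A related weakness of Wald statistics in binary regression goes back to Hauck and Donner (1977). These works do not ask how far the choice of inputs can compensate.

Our tools have classical origins. With positive labels, the latent mean is the potential of a positive measure. Ugaheri's maximum principle bounds such a potential by a dimension-dependent multiple of its supremum on the support, see Kishi (1956). Our bound on the mean is an estimate of this type, proved by the Schur test. Our variance bound is of Cramér–Rao type. The high-dimensional seeds use random spherical codes with expurgation, as in Shannon (1959). The base $2/\sqrt3$ in our threshold is the one in the classical lower bound for kissing numbers.

## 3 Seeds for Safe Exploration

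### 3.1 Gaussian Process Classifier

We measure inputs in length-scales. The prior covariance is then $\sigma^2k$, where $k(x,y)=e^{-|x-y|^2/2}$, and we write $\kappa(y)=k(0,y)$. Let $\Phi$ be the standard normal distribution function, and put

$$q=\varphi/\Phi,\qquad w(y)=-q'(y)=q(y)\,(y+q(y)),\qquad b(y)=y\,(y+q(y)).$$

Sampford (1953) showed that $w$ is decreasing with values in $(0,1)$. Hence $q$ decreases, and $b$ increases on $[0,\infty)$. On this interval we also have $q(y)<1$ and $yq(y)<1$.

A seed consists of inputs $x_1,\dots,x_m\in\mathbb R^d$, not necessarily distinct, all with label $+1$. The Laplace mean is the unique solution of

$$\mu(x)=\sum_i\lambda_i\,k(x_i,x),\qquad \lambda_i=\sigma^2q(\mu_i),\qquad \mu_i=\mu(x_i), \tag{2}$$

and the Laplace variance is

$$s(x)^2=\sigma^2\big(1-\mathbf k_x^T(\mathbf K+\mathbf V^{-1})^{-1}\mathbf k_x\big),\qquad v_i=\sigma^2w(\mu_i)=\lambda_i\,(\mu_i+q(\mu_i)). \tag{3}$$

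Here $\mathbf K=(k(x_i,x_j))_{ij}$, $\mathbf k_x=(k(x_i,x))_i$ and $\mathbf V=\operatorname{diag}(v_i)$, cf. Rasmussen and Williams (2006, Section 3.4).

### 3.2 Safety Constraint

We write the constraint $\mu(x)-\nu s(x)\ge0$ as

$$R(x):=\frac{\sigma\mu(x)}{s(x)}\ \ge\ T:=\sigma\nu,$$

and call $R$ the *score*. Let $m^*=m^*(d,\sigma,\nu)$ be the smallest size of a seed for which some input has score at least $T$. We assume $\sigma,\nu\ge1$ throughout. The limit $T\to\infty$ covers both strict safety levels (large $\nu$) and nearly noiseless labels (large $\sigma$).

Our lower bounds on $m^*$ hold for every input domain. Our constructions require the region known to be safe to contain a ball. Its radius is $\sqrt{d/T}$ in Theorem 2 and $O(\sqrt{\log T})$ in Theorem 3. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.3 Symmetric Seeds

For $A>0$, let $\zeta(A)$ be the unique positive solution of $y=Aq(y)$. This function is increasing, and

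$$A\sim\sqrt{2\pi}\,\zeta(A)\,e^{\zeta(A)^2/2}\qquad(A\to\infty). \tag{4}$$

In particular, $\zeta(A)^2\asymp1+\log A$ for $A\ge1$. For a seed of size $m$ we always write $z=\zeta(\sigma^2m)$.

Suppose that $\kappa(x_i)=\rho$ for all $i$, and that all rows of $\mathbf K$ have the same sum $S$. Put $y=\zeta(\sigma^2S)$. Then $\lambda_i=y/S$ solves (2), with $\mu_i=y$ and $v_i=b(y)/S$. The all-ones vector is an eigenvector of $\mathbf K$, so

$$\mu(0)=\frac{m\rho}{S}\,y,\qquad \frac{s(0)^2}{\sigma^2}=1-\frac{m\rho^2}{S}\cdot\frac{b(y)}{1+b(y)}. \tag{5}$$

Repeating one input corresponds to $S=m$. The score is then largest for $\rho=1$, where it equals

$$R_{\rm rep}(m)=z\sqrt{1+b(z)}\ \le\ z^2+1 .$$

Moreover, $R_{\rm rep}(m)=z^2+\frac12+o(1)$ as $z\to\infty$. By (4), the smallest number of repetitions that reaches the score $T$ is

$$m_{\rm rep}\sim\sigma^{-2}\sqrt{2\pi T}\;e^{T/2-1/4}\qquad(T\to\infty). \tag{6}$$

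## 4 Theoretical Analysis

We begin with a replacement for (1) that holds for all seeds. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Its norm is translation invariant. Its elements are the functions $u=\kappa P$, where $P(y)=\sum_J p_Jy^J$ is a real power series over multi-indices $J$, for which

$$\|u\|^2=\sum_J J!\,p_J^2=\mathbb E\,|P(U+iU')|^2 \tag{7}$$

is finite. Here $U,U'$ are independent $\mathcal N(0,\mathbf I/2)$ vectors, see Steinwart et al. (2006). The following lemma is proved in the appendix.

**Lemma 1.** *Let $a_i=\lambda_i/\mu_i\in(0,1]$. For every seed, every $u\in\mathcal H$ and every $x$,*

$$\sum_i a_i\,u(x_i)^2\le\|u\|^2, \tag{8}$$

$$\frac{\sigma^2u(x)^2}{s(x)^2}\le\|u\|^2+\sum_i v_i\,u(x_i)^2. \tag{9}$$

From now on, let $M=(4/3)^{d/2}$.

**Theorem 1.** *For every seed of size $m$, every input $x$ and every $c\in[0,\frac12]$,*

$$R(x)\ \le\ 3\,m^{\frac{1-2c}{2-2c}}\,(1-c^2)^{-\frac{d}{4-4c}}\;R_{\rm rep}(m).$$

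*In particular, $R(x)\le3\min(\sqrt m,M)\,R_{\rm rep}(m)$. Furthermore, $\mu(x)\le2Mz$.*

*Proof (Theorem 1).* If $\mu_i\le z$, then $\lambda_i\le za_i$ and $v_i=b(\mu_i)a_i\le b(z)a_i$. If $\mu_i>z$, then $\lambda_i\le\sigma^2q(z)=z/m$ and $v_i\le\sigma^2w(z)=b(z)/m$. With $\tilde a_i=a_i+1/m$, both cases give

$$\lambda_i\le z\,\tilde a_i,\qquad v_i\le b(z)\,\tilde a_i. \tag{10}$$

By (7), $\|\kappa^{1-c}\|^2=\big(\sum_j\binom{2j}{j}(c/2)^{2j}\big)^d=(1-c^2)^{-d/2}$. Applying (8) to a translate of this function yields

$$\sum_i\tilde a_i\,k(x_i,x)^{2-2c}\le2\,(1-c^2)^{-d/2}. \tag{11}$$

Since $\sum_i\tilde a_i\le2m$, Hölder's inequality gives

$$\mu(x)\le z\sum_i\tilde a_i\,k(x_i,x)\le2z\,m^{\frac{1-2c}{2-2c}}(1-c^2)^{-\frac d{4-4c}}.$$

For $c=\frac12$ the right side is $2Mz$. Finally, (9) with $u=k(\cdot,x)$, together with (10) and the case $c=0$ of (11), gives $\sigma^2/s(x)^2\le1+2b(z)$. The claim follows because $2\sqrt2<3$. $\square$

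In fixed dimension, the seed size is therefore exponential in $T$ for every design. The next theorem determines it asymptotically.

**Theorem 2.** *Fix $d\ge1$. As $T\to\infty$,*

$$m^*\ \sim\ e^{-d/8}\,m_{\rm rep}\ \sim\ \frac{\sqrt{2\pi T}}{\sigma^2}\,\exp\Big(\frac T2-\frac14-\frac d8\Big).$$

*This size is attained asymptotically by dividing the labels equally among the $2d$ points $\pm\sqrt{d/T}\,e_j$.*

The main work is the lower bound. We show that the weights $\lambda_i$ of any competitive seed concentrate at the certified point. A single test function in (9) then controls all the ways of spreading them.

To describe growing dimensions, define for $c\in[0,\frac12]$

$$G(c)=\frac{c}{1+c}-\frac12\log(1-c^2),\qquad F(c)=G(c)-\frac{c}{2(1-c^2)}.$$

As a function of $c/(1-c^2)$, $F$ has derivative $\frac12-c$. It is therefore concave in that variable, and it increases from $0$ to $1/\theta_*$, where

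$$\theta_*=\frac{2}{\log(4/3)}\approx6.952 .$$

For $\theta_*<\theta<\infty$, let $c\in(0,\frac12)$ solve $\theta F(c)=1$, and put $\alpha(\theta)=G(c)/F(c)$. By the concavity, $\alpha$ decreases from $1+\theta_*/3\approx3.317$ to the limit $\alpha(\infty):=2$.

**Theorem 3.** *Let $T\to\infty$ and $d/\log T\to\theta\in[0,\infty]$.*

*(a) If $\theta>\theta_*$, then $m^*=T^{\alpha(\theta)+o(1)}$.*

*(b) If $\theta<\theta_*$, then eventually*

$$T\,(3/4)^{d/2}\ \lesssim\ \log m^*\ \lesssim\ \min\big(T,\ T^2(3/4)^d\big).$$

*(c) The upper bound in (b) is tight at both ends of its range. Eventually $\log m^*\asymp T$ if $\theta\le2/3$, and $\log m^*\asymp T^2(3/4)^d$ if $6.2\le\theta<\theta_*$.*

Thus, as $\theta$ decreases to $\theta_*$, the polynomial exponent stays below $3.32$. For every smaller $\theta$, the logarithm of the seed size is already a power of $T$.

## 5 Evaluations

The following two examples violate (1). They are direct evaluations of (5).

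First, let $d=100$, $\sigma=10$ and $\nu=3$. Place one label at each of the points $\pm re_j$, where $\rho^2=e^{-r^2}=1/50$. Then $m=200$ and $S=1+198/50+1/2500=4.9604$. Since $2.9/q(2.9)<487<\sigma^2S$, we have $y>2.9$ and $b(y)>8.41$. Hence $\mu(0)>16.5$ and $s(0)<5.3$, and the origin is certified.

Second, let $d=20$, $\sigma=14$ and $\nu=4$. Use the factorial design $\{\pm r\}^{20}$ with $e^{-2r^2}=1/3$, so that $\rho=3^{-5}$ and $S=(4/3)^{20}$. Since $4.1/q(4.1)<46000<\sigma^2S$, we have $y>4.1$. Hence $\mu(0)>13.68\cdot4.1>56\ge\nu s(0)$.

**Table 1.** Seeds that certify the origin with fewer labels than (1) requires.

| $d$ | $\sigma$ | $\nu$ | labels used | right side of (1) |
|---|---|---|---|---|
| 100 | 10 | 3 | 200 | more than 13,900 |
| 20 | 14 | 4 | $2^{20}\approx1.05\cdot10^6$ | more than $1.5\cdot10^9$ |

For comparison, consider the exact posterior after $m$ repetitions. With $Z$ standard normal, the odds that the latent value is negative are

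$$\mathbb E[\Phi(\sigma Z)^m;\,Z<0]\ \big/\ \mathbb E[\Phi(\sigma Z)^m;\,Z>0].$$

They decrease in $\sigma$. For $\sigma=1$ the variable $\Phi(Z)$ is uniform, and the corresponding probability is $2^{-(m+1)}$. So nine labels reach the safety level $\Phi(3)$ for every $\sigma\ge1$. At $\sigma=10$, the Laplace constraint needs about $3.5\cdot10^5$ repetitions. The exponential cost in Theorem 2 is thus caused by the approximation.

## 6 Conclusion and Outlook

We determined the number of positive labels needed to satisfy the Laplace safety constraint, up to a factor $1+o(1)$ in fixed dimension and with its exact exponent above a sharp dimension threshold. Below the threshold, no placement of the labels makes this number polynomial in $\sigma\nu$, which is a reason to prefer more accurate inference at the start of exploration.

We have not determined the order of $\log m^*$ for $2/3<\theta<6.2$, or the behavior at $\theta=\theta_*$. Seeds that contain negative labels or real-valued feedback are also outside our analysis.

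## 7 Appendix

### 7.1 Proofs

*Proof (Lemma 1).* For $\xi\in\mathbb R^m$ we have $2\xi_i\xi_j\le\xi_i^2\lambda_j/\lambda_i+\xi_j^2\lambda_i/\lambda_j$. Multiplying by $k(x_i,x_j)$ and summing gives $\xi^T\mathbf K\xi\le\sum_i\xi_i^2/a_i$. Take $\xi_i=a_iu(x_i)$. Then

$$\sum_ia_iu(x_i)^2=\Big\langle u,\sum_i\xi_ik(\cdot,x_i)\Big\rangle\le\|u\|\Big(\sum_ia_iu(x_i)^2\Big)^{1/2},$$

which proves (8).

For (9), take $\xi=(\mathbf K+\mathbf V^{-1})^{-1}\mathbf k_x$ and $u_0=k(\cdot,x)-\sum_i\xi_ik(\cdot,x_i)$. Expanding the norm shows that $s(x)^2/\sigma^2=\|u_0\|^2+\sum_i\xi_i^2/v_i$. Now apply the Cauchy–Schwarz inequality to $u(x)=\langle u,u_0\rangle+\sum_i\xi_iu(x_i)$. $\square$

In the remaining proofs we translate the seed so that the input to be certified is the origin. Let $X$ equal $x_i$ with probability $\lambda_i\kappa(x_i)/\mu(0)$, and let $\bar x=\mathbb EX$. Then (2) can be written as

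$$\mu(y)=\mu(0)\,\kappa(y)\,\mathbb E\,e^{\langle y,X\rangle}. \tag{12}$$

We use the notation $\operatorname{sinc}t=(\sin t)/t$.

**Lemma 2.** *Fix $d$, and consider a sequence of prior variances and seeds with $z\to\infty$ and $R(0)\ge z^2$. Let $\Lambda=z^{-1}\sum_i\lambda_i\delta_{x_i}$. Then $\int\psi\,d\Lambda\to\psi(0)$ for every continuous $\psi$ with $\psi(y)=O(e^{-|y|^2/4})$. Moreover, $\mu/z\to\kappa$ locally uniformly.*

*Proof (Lemma 2).* Let $f=\mu/z=\int k(\cdot,y)\,d\Lambda(y)$. Theorem 1 gives $f\le2M$, so every ball of radius one has $\Lambda$-mass at most $2M\sqrt e$. Hence every subsequence has a further subsequence along which $\Lambda$ converges vaguely to a measure $\Lambda_\infty$. By the uniform mass bound, the integrals of all functions $\psi$ as above converge. The functions $f$ are uniformly Lipschitz, and they converge locally uniformly to $f_\infty=\int k(\cdot,y)\,d\Lambda_\infty(y)$. It suffices to prove $\Lambda_\infty=\delta_0$.

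Suppose that $f_\infty(y)>1+\varepsilon$ for some $\varepsilon>0$. Then eventually $\mu>(1+\varepsilon)z$ on a fixed neighborhood of $y$. The $\Lambda$-mass of this neighborhood is at most

$$\frac{m\sigma^2q((1+\varepsilon)z)}{z}=\frac{q((1+\varepsilon)z)}{q(z)}\to0 .$$

Thus $f_\infty\le1$ on the support of $\Lambda_\infty$.

The function $u_N(y)=\kappa(y)\prod_j\operatorname{sinc}(Ny_j)$ belongs to $\mathcal H$ by (7). From (9) and $v_i\le\lambda_i(\mu_i+1)$ we obtain

$$1\le\frac{R(0)^2}{z^4}\le f(0)^2\Big(\frac{\|u_N\|^2}{z^2}+\int\big(f+z^{-1}\big)u_N^2\,d\Lambda\Big).$$

Pass to the limit along the subsequence, and then let $N\to\infty$. Dominated convergence gives $1\le f_\infty(0)^3\Lambda_\infty(\{0\})$. So the origin lies in the support, and $\Lambda_\infty(\{0\})\le f_\infty(0)\le1$. Both numbers must therefore equal one. Since $\kappa>0$, there is no mass outside the origin. $\square$

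**Lemma 3.** *Fix $d$. Along any sequence of prior variances and seeds with $z\to\infty$,*

$$R(0)\le z^2+\tfrac12+\tfrac d4+o(1).$$

*Proof (Lemma 3).* We may assume $R(0)\ge z^2$, so that Lemma 2 applies. Fix $\beta\in(0.5,0.52]$, and set

$$u(y)=(1-\beta|y|^2)\,\kappa(y),\qquad\omega=u^2,\qquad\gamma=1-\frac1{2+4\beta}>\frac34 .$$

By (7), $\|u\|^2=1+2d\beta^2$. We claim that

$$0\le\omega\le1,\qquad \omega/\kappa\le1-\gamma(1-\omega). \tag{13}$$

If $\beta|y|^2\le1$, then $\omega\le\kappa^{2+4\beta}$, and hence $\omega/\kappa\le\omega^\gamma\le1-\gamma(1-\omega)$. On the remaining region, $\omega/\kappa$ is largest at $|y|^2=4+1/\beta$. There it equals $16\beta^2e^{-2-1/(2\beta)}<0.23<1-\gamma$. This proves (13).

Define

$$A=\sum_i\lambda_i\omega(x_i),\qquad B=\sum_i\lambda_i\omega(x_i)\mu_i,\qquad C=\sum_i\lambda_i\omega(x_i)q(\mu_i).$$

Then (9) reads

$$R(0)^2\le\mu(0)^2\,(1+2d\beta^2+B+C). \tag{14}$$

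Lemma 2 and the bound $\mu/z\le2M$ give $\mu(0)\sim z$, $A\sim z$, $B\sim z^2$ and $\mathbb E|X|^2\to0$.

*Step 1: eventually $\mu(0)^2B\le(B/A)^4$.* Let $\eta=\mathbb E[1-\omega(X)]$, which tends to zero by Lemma 2. By (13),

$$A/\mu(0)=\mathbb E[\omega(X)/\kappa(X)]\le1-\gamma\eta .$$

Let $\Delta=\mathbb E[(1-\omega(X))X]$. The Cauchy–Schwarz inequality gives $|\Delta|^2\le\eta\,\mathbb E|X|^2$. From (12) and $e^t\ge1+t$ we get

$$\frac{B}{\mu(0)^2}\ge\mathbb E\big[\omega(X)(1+\langle X,\bar x\rangle)\big]=1-\eta+\langle\bar x-\Delta,\bar x\rangle\ge1-\eta-\frac{|\Delta|^2}4\ge1-(1+o(1))\,\eta .$$

Since $4\gamma>3$, eventually $(A/\mu(0))^4\le(B/\mu(0)^2)^3$. This is the assertion.

*Step 2: $(B/A)^2\le z^2+o(1)$.* The function $1/q(y)=\int_0^\infty e^{yt-t^2/2}\,dt$ is convex. By $\omega\le1$ and Jensen's inequality,

$$\frac z{q(z)}=\sigma^2m=\sum_i\frac{\lambda_i}{q(\mu_i)}\ge\sum_i\frac{\lambda_i\omega(x_i)}{q(\mu_i)}\ge\frac{A}{q(B/A)} .$$

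Hence $q(z)/q(B/A)\le1+o(1)$. Both arguments tend to infinity, where $q\sim\varphi$, and the assertion follows.

*Step 3: $C\to0$.* Fix $\ell>0$. Eventually $\mu\ge\frac12ze^{-\ell^2/2}$ on the ball $|y|\le\ell$. The points in this ball contribute at most $A\,q(\frac12ze^{-\ell^2/2})$, which tends to zero. For the other points we use $\lambda_iq(\mu_i)=a_i\mu_iq(\mu_i)\le a_i$. By (11) with $c=\frac12$, they contribute at most $2M\sup_{|y|>\ell}\omega(y)/\kappa(y)$. This tends to zero as $\ell\to\infty$.

Inserting the three steps into (14) gives $R(0)^2\le z^4+(1+2d\beta^2+o(1))z^2$. Thus $R(0)\le z^2+\frac12+d\beta^2+o(1)$. Now let $\beta\downarrow\frac12$. $\square$

*Proof (Theorem 2).* Let $n_T=\sigma^{-2}\sqrt{2\pi T}\,e^{T/2-1/4-d/8}$. It tends to infinity because $\sigma\le T$. By (4), if $m\sim\ell n_T$ for a fixed $\ell>0$, then

$$z^2+\tfrac12+\tfrac d4=T+2\log\ell+o(1). \tag{15}$$

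Suppose that $m^*\le\ell n_T$ along a sequence, with $\ell<1$. By Theorem 1, the optimal seeds have $z\to\infty$. Lemma 3, (15) and the monotonicity of $\zeta$ then give $T\le T+2\log\ell+o(1)$, a contradiction.

Conversely, let $\ell>1$, and choose a multiple $m$ of $2d$ with $m\sim\ell n_T$. Divide the labels equally among the points $\pm\sqrt t\,e_j$, where $t=d/T\sim d/z^2$. Then $\rho^2=e^{-t}$ and $S=me^{-t}\chi$, with $\chi=1+(\cosh t-1)/d$. Formula (5) gives

$$R(0)^2=y^2\,(1+b(y))\,\frac{e^t}{\chi\,\big(\chi+b(y)(\chi-1)\big)} .$$

Since $S\sim m$, both $y^2$ and $b(y)$ equal $z^2+o(1)$. Also $\chi-1\sim d/(2z^4)$. Therefore

$$R(0)^2=\big(z^4+z^2+o(z^2)\big)\Big(1+\frac{d}{z^2}-\frac d{2z^2}+o(z^{-2})\Big).$$

So $R(0)=z^2+\frac12+\frac d4+o(1)$, which eventually exceeds $T$ by (15). Hence $m^*\sim n_T$, and (6) gives the comparison with $m_{\rm rep}$. $\square$

Theorem 3 needs a construction and a refinement of Theorem 1.

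**Lemma 4.** *Let $d\ge4$, $D=d-3$, $c\in(0,\frac12]$ and $j\in\mathbb N$. There is a seed of size $j\lceil e^{DG(c)}\rceil$ with $R(0)\ge e^{DF(c)}\zeta(j)/36$.*

*Proof (Lemma 4).* Let $Y,Y'$ be independent and uniform on the sphere of radius $r$, where $r^2=Dc/(1-c^2)$. The cosine of their angle has density at most $\sqrt{d/2\pi}\,(1-t^2)^{D/2}$. Thus

$$\mathbb E\,k(Y,Y')\le\sqrt{\frac d{2\pi}}\int_{-1}^1\exp\Big(-r^2(1-t)+\frac D2\log(1-t^2)\Big)\,dt .$$

The exponent has its maximum $-DG(c)$ at $t=c$, and its second derivative is at most $-D$. Hence $\mathbb E\,k(Y,Y')\le\sqrt{d/D}\,e^{-DG(c)}\le2e^{-DG(c)}$.

Let $n=\lceil e^{DG(c)}\rceil$, and draw $2n$ independent points from the sphere. The average row sum of their kernel matrix has expectation at most $9$. Fix an outcome where it is at most $9$, and keep $n$ points whose row sums are at most $18$. Repeat each of them $j$ times. The resulting seed has size $m=jn$, and all its row sums are at most $S=18j$.

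Let $\bar\lambda$ be the average of the $\lambda_i$. By symmetry of $\mathbf K$, the average of the $\mu_i$ is at most $S\bar\lambda$. So at least half of them are at most $y:=2S\bar\lambda$, and $\bar\lambda\ge\frac12\sigma^2q(y)$. This gives $y\ge S\sigma^2q(y)\ge jq(y)$, and hence $y\ge\zeta(j)$. Since $s(0)\le\sigma$,

$$R(0)\ge\mu(0)=e^{-r^2/2}m\bar\lambda=\frac{e^{-r^2/2}\,n\,y}{36}\ge\frac{e^{DF(c)}\zeta(j)}{36}.\qquad\square$$

**Lemma 5.** *Every seed with $z\ge2$ satisfies*

$$R(0)^2\lesssim M^2\big(z^2+e^{-0.039\,d}z^4\big)\qquad\text{and}\qquad R(0)^2\lesssim e^{1.492\,d}z^2+z^4 .$$

*Proof (Lemma 5).* For $0\le p\le2$ we have

$$v_i\,\mu_i^{\,p}\lesssim z^{2+p}\,\tilde a_i. \tag{16}$$

If $\mu_i\le z$, this follows from (10). Otherwise we use that, on $[2,\infty)$, $w(y)\asymp y\varphi(y)$ and $y^{1+p}\varphi(y)$ decreases. The left side is then at most a constant times $\sigma^2z^{1+p}q(z)=z^{2+p}/m$.

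Let $h(y)=\mu(0)\kappa(y)e^{\langle y,\bar x\rangle}=h(\bar x)\,k(y,\bar x)$. By (12) and Jensen's inequality, $h\le\mu$. In particular $h(\bar x)\le2Mz$, so

$$h(y)\le\min\big(\mu(y),\ 2Mz\,k(y,\bar x)\big). \tag{17}$$

Since $h(0)=\mu(0)$, every function $\psi$ with $\psi(0)=1$ and $h\psi\in\mathcal H$ satisfies, by (9),

$$R(0)^2\le\|h\psi\|^2+\sum_iv_i\,h(x_i)^2\psi(x_i)^2. \tag{18}$$

For the first bound, take $\psi=1$. Then $\|h\|^2=h(\bar x)^2\le4M^2z^2$. By (17), $h(x_i)^2\le\mu_i^{1/2}\big(2Mz\,k(x_i,\bar x)\big)^{3/2}$. Using (16), and (11) with $c=\frac14$, the sum in (18) is at most a constant times

$$z^4M^{3/2}(16/15)^{d/2}=z^4M^2(64/75)^{d/4}\le z^4M^2e^{-0.039\,d}.$$

For the second bound, let $N=\lceil d/7\rceil$ and $\psi(y)=\operatorname{sinc}(\sqrt{3/N}\,|y|)^N$. We have $0\le\operatorname{sinc}t\le e^{-t^2/6}$ on $[0,\pi]$, and $|\operatorname{sinc}t|\le1/\pi$ for $t\ge\pi$. As $\pi^N\ge M$, it follows that $|\psi|\le\max(\kappa,1/M)$. With (17) this yields

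$$h(x_i)^2\psi(x_i)^2\le\mu_i^2\,\kappa(x_i)^2+4z^2k(x_i,\bar x)^2 .$$

By (16), and (11) with $c=0$, the sum in (18) is $\lesssim z^4$.

It remains to bound the norm. Since sinc is even, $\psi$ extends to an entire function. For complex $t$ we have $|\operatorname{sinc}t|\le e^{|\operatorname{Im}t|}$. Either square root of $\sum_j(y_j+iy_j')^2$ has imaginary part at most $|y'|$ in absolute value. Hence

$$|\psi(y+iy')|^2\le e^{2\sqrt{3N}|y'|}\le e^{6N+|y'|^2/2}.$$

Now (7) gives

$$\|h\psi\|^2\le\mu(0)^2e^{|\bar x|^2}e^{6N}2^{d/2}=h(\bar x)^2e^{6N}2^{d/2}\lesssim z^2e^{1.492\,d},$$

because $\log\frac43+\frac67+\frac12\log2<1.492$. $\square$

*Proof (Theorem 3).* (a) Let $\theta$ be finite, and let $\theta F(c)=1$. For $c'\in(c,\frac12)$, Lemma 4 with $j=1$ gives a seed of size $T^{\theta G(c')+o(1)}$. Its score is at least $T^{\theta F(c')+o(1)}$, which eventually exceeds $T$. Letting $c'\downarrow c$ proves the upper bound.

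Thus $m^*$ is polynomial in $T$. Since $\sigma\le T$, we have $R_{\rm rep}(m^*)=O(\log T)$. Theorem 1 then implies

$$(1-2c)\,\frac{\log m^*}{\log T}\ \ge\ 2-2c+\frac\theta2\log(1-c^2)-o(1).$$

The definitions of $F$ and $G$ give the identity

$$(2-2c)F(c)+\tfrac12\log(1-c^2)=(1-2c)\,G(c).$$

So the right side of the inequality is $(1-2c)\,\theta G(c)-o(1)$, which proves the lower bound.

For $\theta=\infty$, the upper bound follows from the finite case, because $m^*$ is nonincreasing in $d$. The lower bound follows from Theorem 1 with $c=0$.

(b) Here $T/M=T^{1-\theta/\theta_*+o(1)}$ is a positive power of $T$. Repetition gives $\log m^*\lesssim T$ by (6), which settles the upper bound when $d\le3$. For $d\ge4$, Lemma 4 with $c=\frac12$ gives a score $\gtrsim M\zeta(j)$. This reaches $T$ with $\log j\lesssim T^2/M^2$. Hence $\log m^*\lesssim d+T^2/M^2\lesssim T^2/M^2$.

For an optimal seed, Theorem 1 gives $z^2\gtrsim T/M$. We also have

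$$z^2\lesssim1+\log m^*+2\log T, \tag{19}$$

and the lower bound follows.

(c) By the proof of (b), an optimal seed eventually has $z\ge2$, so Lemma 5 applies. If $\theta\le2/3$, then eventually $e^{1.492\,d}\le T$. The second bound of the lemma gives $T^2\lesssim Tz^2+z^4$, and hence $z^2\gtrsim T$.

If $6.2\le\theta<\theta_*$, put $Q=T^2/M^2$. Since $2/6.2-\log\frac43<0.039$, eventually $Q\le e^{0.039\,d}$. The first bound of the lemma gives $Q\lesssim z^2+z^4/Q$, and hence $z^2\gtrsim Q$.

In both cases, (19) transfers the lower bound to $\log m^*$. $\square$
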